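# Improper Priors and the Admissibility of Equivariant Predictors in Hierarchical Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual improper priors for a normal linear mixed model, like the usual estimators of its variance components, lead to predictors that are equivariant under changes of location and scale. We ask when such predictors are admissible for mean squared prediction error. The error variance is unknown, and there is at least one fixed effect and at least one degree of freedom for error.

Suppose that there is one random factor and that the nonzero eigenvalues of its information matrix are not all equal. We prove that an admissible equivariant predictor must then be the best linear unbiased predictor for a variance ratio, possibly infinite, that is fixed before the data are seen. The same holds with several factors if each satisfies an explicit condition of imbalance. In these models, every equivariant way of learning the variance ratios from the data is inadmissible.

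For the power priors of Hobert and Casella (1996), we also prove that the mean of a proper posterior is inadmissible in any design, balanced or not, that meets two conditions on degrees of freedom. For flat priors it is enough to have three for one factor, adjusted for the others, and nine for error. Finally, a one-way layout with at least four groups has an admissible equivariant predictor of bounded scaled risk if and only if it is balanced.

KEYWORDS: Best Linear Unbiased Prediction; Complete Class; Power Prior; Stein Effect; Unbalanced Data; Variance Components.

## 1. INTRODUCTION

Improper priors are a routine choice for the variance components of a hierarchical linear mixed model. Hobert and Casella (1996) showed that they can yield an improper posterior with no warning from the Gibbs sampler, and gave conditions that exclude this. Sun, Tsutakawa and He (2001) extended the conditions, and Román and Hobert (2012) proved geometric convergence of the block Gibbs sampler under slightly stronger ones. These results ensure that the posterior exists and can be explored. They do not say whether its predictions can be uniformly improved.

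The issue already arises in the one-way layout

$$y_{ij}=\beta+u_i+\epsilon_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n_i, \tag{1.1}$$

with independent $u_i\sim N(0,\lambda\sigma^2)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$. If $\lambda$ were known, contrasts among the $u_i$ would be predicted by the best linear unbiased predictor, or BLUP (Henderson 1975). In practice one substitutes an estimate of $\lambda$, or averages the BLUP over a posterior for $\lambda$. With the standard estimators and noninformative priors, the result does not depend on the origin or unit of measurement. In other words, it is equivariant.

We show that if $k\ge3$ and the $n_i$ are not all equal, the only equivariant predictors that can be admissible are BLUPs with $\lambda$ fixed in advance. Thus no default prior of this kind gives an admissible predictor, at any sample size.

Two general questions follow. 1. Which equivariant predictors are admissible in a linear mixed model? 2. When a power prior gives a proper posterior, is the posterior mean admissible?

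Section 2 states our answers. They are related to those of Berger and Strawderman (1996) and Berger, Strawderman and Tang (2005), who use the theory of Brown (1971) to choose hierarchical priors by admissibility when the error covariance is known. Maruyama and Strawderman (2020, 2021, 2023) treat an unknown error variance, and establish admissibility of scale equivariant hierarchical Bayes estimators in a spherically symmetric model without fixed effects. Those papers condition on the realized effects. We use the customary mixed model risk, which averages over them (Kackar and Harville 1984).

The idea that a nuisance mean carries usable information about a variance is due to Stein (1964); see also Brown (1968). Berry (1994) used Stein's variance estimator to improve the James–Stein estimator. Those results improve particular procedures, whereas here the effect eliminates every nonlinear equivariant one.

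Applications are given in Section 3. Section 4 explains the mechanism and shows that the balanced one-way layout behaves differently. Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2. HIERARCHICAL LINEAR MIXED MODELS

### 2.1 The Models

Consider

$$y=X\beta+\sum_{i=1}^r Z_iu_i+\epsilon,\qquad u_i\sim N_{q_i}(0,\sigma_i^2I),\qquad \epsilon\sim N_n(0,\sigma^2I), \tag{2.1}$$

where $u_1,\dots,u_r,\epsilon$ are independent and $X$ has full column rank $p$. Write $Z=(Z_1\ \cdots\ Z_r)$, let $u$ be the stacked vector of random effects, and put $q=\sum q_i$. The variance ratios are $\lambda_i=\sigma_i^2/\sigma^2\in[0,\infty)$. Define

$$P_X=I-X(X'X)^{-1}X',\qquad t=\operatorname{rank}(P_XZ),\qquad N=n-p,\qquad m=N-t.$$

**We assume throughout that $p\ge1$, $t\ge1$ and $m\ge1$.**

Let the columns of $K$ be an orthonormal basis for the column space of $P_XZ$. Let $s$ be the residual sum of squares from regressing $y$ on $(X\ Z)$, and set

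$$x=K'y,\qquad \theta=K'Zu,\qquad G_i=K'Z_iZ_i'K,$$

$$V=I+\sum_i\lambda_iG_i,\qquad B=V^{-1},\qquad Q=s+x'Bx.$$

The vector $\theta$ is the part of $Zu$ that is not confounded with the fixed effects. A predictor $\delta(y)$ of $\theta$ has risk

$$\sigma^{-2}\,\mathrm E\,|\delta(y)-\theta|^2, \tag{2.2}$$

where the expectation is over $u$ and $\epsilon$. It is *admissible* if no predictor has risk at most as large for all $(\beta,\sigma,\lambda)$ and smaller for some. It is *equivariant* if $\delta(cy+X\tilde\beta)=c\,\delta(y)$ for all $c>0$ and $\tilde\beta\in\mathbb R^p$. Predictors that agree almost everywhere are identified.

Inadmissibility for $\theta$ carries over to $u$, to $X\beta+Zu$, and to any target $\psi$ with $\theta=L\psi$ for a matrix $L$. Indeed, suppose $L\hat\psi+h$ improves on $L\hat\psi$. Wherever $\hat\psi$ has finite risk, replacing it by $\hat\psi+cL'h$ changes its mean squared error by at most $(c^2\|L\|^2-c)\,\mathrm E|h|^2$. This is negative for small $c>0$. The device is standard (Rao 1976).

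The BLUP of $\theta$ is

$$\delta_\lambda=(I-B)x.$$

Since $B$ is decreasing and uniformly Lipschitz in each $\lambda_i$, it extends continuously to $\lambda\in[0,\infty]^r$. Taking $\lambda_i=\infty$ treats factor $i$ as fixed.

For a probability measure $\mu$ on $[0,\infty]^r$ and a number $\nu>0$, define

$$\delta_{\mu,\nu}(x,s)=\frac{\int (I-B)x\;Q^{-\nu/2}\,\mu(d\lambda)}{\int Q^{-\nu/2}\,\mu(d\lambda)}. \tag{2.3}$$

Now consider any prior of the form

$$d\beta\;\sigma^{N-\nu-1}d\sigma\;\pi(d\lambda). \tag{2.4}$$

Integrating out $\beta$ and $\sigma$ shows that the posterior is proper exactly when $\nu>0$ and the measure $|V|^{-1/2}\pi(d\lambda)$ is finite. The posterior mean of $\theta$ is then (2.3), with $\mu$ proportional to that measure.

Jeffreys's prior has the form (2.4). So do the power priors

$$\pi(\beta,\sigma^2,\sigma_1^2,\dots,\sigma_r^2)\propto(\sigma^2)^{-(b+1)}\prod_{i=1}^r(\sigma_i^2)^{-(a_i+1)}, \tag{2.5}$$

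for which $\pi(d\lambda)=\prod\lambda_i^{-a_i-1}d\lambda_i$ and $\nu=N+2b+2\sum a_i$. Propriety requires every $a_i$ to be negative.

### 2.2 Admissibility Results

Let

$$U_i=\{e\in\mathbb R^t:\ G_je=0\text{ for all }j\ne i\},\qquad t_i=\dim U_i .$$

Thus $t_i$ is the number of degrees of freedom for factor $i$ after adjusting for $X$ and the other factors. Because $\sum_jG_j$ is positive definite, $G_i$ is positive definite on $U_i$.

**Definition 1.** Factor $i$ is *uneven* if there are nonzero $e_1,e_2\in U_i$ with

$$\frac{e_1'G_ie_1}{e_1'e_1}>\frac{e_2'G_i^2e_2}{e_2'G_ie_2}. \tag{2.6}$$

When $r=1$, the factor is uneven exactly when the nonzero eigenvalues of the information matrix $Z'P_XZ$ are not all equal.

**Theorem 1.**

1. Every admissible equivariant predictor is $\delta_{\mu,N+2}$ for some $\mu$.
2. If $\delta_{\mu,\nu}$ is admissible and factor $i$ is uneven, then $\lambda_i$ is constant $\mu$-almost surely.
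3. If every factor is uneven, then every admissible equivariant predictor is $\delta_\lambda$ for a fixed $\lambda\in[0,\infty]^r$. If also $t\ge3$, no admissible equivariant predictor has bounded risk.
4. If $p\le2$, then $\delta_\lambda$ is admissible for every $\lambda\in[0,\infty)^r$.

Part 1 is a complete class statement of a familiar type (Sacks 1963; Brown 1971), and part 4 is a consequence of Stein (1956). The main conclusions are parts 2 and 3. In particular, a single uneven factor makes the mean of every proper posterior arising from (2.5) inadmissible.

For power priors, imbalance can be replaced by a count of degrees of freedom.

**Theorem 2.** Suppose that (2.5) gives a proper posterior and that, for at least one $i$,

$$t_i>\max(1,-2a_i)\qquad\text{and}\qquad m+2a_i+2b>4. \tag{2.7}$$

Then the posterior mean of $\theta$ is inadmissible.

Condition (ii) in Theorem 1 of Hobert and Casella (1996) is $q_i>q-t-2a_i$. Since $t_i\ge t-(q-q_i)$, it implies the first inequality in (2.7) whenever $a_i\le-1/2$.

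For flat priors on all the variances, (2.7) reads $t_i\ge3$ and $m\ge9$. For flat priors on the $\sigma_i$ and on $\log\sigma$, it reads $t_i\ge2$ and $m\ge6$.

The last result of this section applies to every design, including those in which all the $t_i$ vanish, and to every prior (2.4) with a proper posterior.

**Theorem 3.** Let $v=\max_{|e|=1}\operatorname{Var}_\mu(e'Be)$. If $\nu v\ge20$, then $\delta_{\mu,\nu}$ is inadmissible.

Suppose that a power prior gives a proper posterior, and repeat each row of $(X\ Z)$ a total of $J$ times. This multiplies each $G_i$ by $J$, which leaves the distribution of $B$ under $\mu$ unchanged. So $v$ is a positive constant while $\nu$ grows with $J$, and the posterior mean is inadmissible for all large $J$.

## 3. APPLICATIONS

### 3.1 Classification and Animal Breeding Models

In (1.1), the off-diagonal entries of $Z'P_XZ$ are $-n_in_j/n$, and its null space is spanned by the vector of ones. Its nonzero eigenvalues are therefore equal only if all these entries are equal. For $k\ge3$, it follows that the factor is uneven exactly when the group sizes are not all the same.

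For $k\ge4$, the predictor $\delta_\infty=x$ is improved by that of James and Stein (1961). Theorem 1 then gives a complete list. *In an unbalanced one-way layout with at least four groups, the admissible equivariant predictors are exactly the $\delta_\lambda$ with $0\le\lambda<\infty$.*

In a sire model, $u$ has covariance $\sigma_1^2A$ for a known relationship matrix $A$. Replacing $Z$ by $ZA^{1/2}$ gives the form (2.1). Unless all nonzero eigenvalues of $A^{1/2}Z'P_XZA^{1/2}$ coincide, no prior (2.4) that leaves the heritability uncertain gives an admissible posterior mean for the breeding values.

Definition 1 is also easy to check for two crossed factors. Take a connected design with an intercept as its only fixed effect, at most one observation per cell, and at least two per level. Then a factor is uneven if its largest level has more observations than its two smallest levels together.

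To see this, let $C_1$ be the information matrix of factor 1 adjusted for factor 2. The left side of (2.6) can attain the largest eigenvalue of $C_1$. That is at least the largest diagonal entry of $C_1$, and so at least half the size of the largest level. By connectedness, $e_2$ can be chosen so that $Z_1'Ke_2$ is the contrast $(1,-1)$ between the two smallest levels. The right side of (2.6) is then at most half their combined size.

### 3.2 Likelihood Estimation

Maximum likelihood, restricted maximum likelihood and analysis of variance estimators of $\lambda$ are unchanged by $y\mapsto cy+X\tilde\beta$. The resulting empirical BLUPs are therefore equivariant.

Such predictors are typically not smooth where an estimated variance reaches zero, which is a classical source of inadmissibility. One might hope to repair them by adjusting the likelihood or averaging over it. Theorem 1 shows that, when all factors are uneven, no equivariant repair is admissible unless it reduces to a fixed BLUP.

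## 4. POWERS OF THE MARGINAL DENSITY

### 4.1 The Role of a Fixed Effect

We describe the argument informally. Comparison with other equivariant predictors shows that an admissible $\delta$ is generated by a marginal density:

$$\delta=x-\frac{\nabla_xM_0}{2\,\partial M_0/\partial s},\qquad M_0=\int Q^{-N/2}\,\mu(d\lambda). \tag{4.1}$$

Formula (4.1) is unchanged if $M_0$ is replaced by a power of itself.

Let $x_0$ be a coordinate of $y$ in the column space of $X$. Weighting a small change in $\delta$ by $|x_0/\sqrt s|^{-\rho}$ acts like adding a fraction $\rho$ of a degree of freedom to $s$. An admissible predictor must therefore also be a Bayes rule for this fictitious sample size. So $M_0$ and one of its nontrivial powers must both behave like marginal densities.

The marginal densities satisfy a linear second order differential equation. A power of $M_0$ can satisfy it too only if

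$$(e_1'\delta)\;e_2'G_i(x-\delta)=(e_2'\delta)\;e_1'G_i(x-\delta)\qquad\text{for all }e_1,e_2\in U_i. \tag{4.2}$$

When $r=1$, this says that $\delta$ lies on the curve $\lambda\mapsto\delta_\lambda$. But $\delta$ is also an average of points on that curve. For an uneven factor the curve has a strictly convex planar projection, so the average must be degenerate.

In a balanced design the curve is a line segment, and (4.2) gives no information. The obstruction behind Theorem 3, and behind the balanced case of Theorem 2, is that an irrational power of an analytic function cannot be analytic at a zero.

### 4.2 Balanced Data and an Example

Some predictors for balanced data escape both obstructions.

**Theorem 4.** In (1.1), let $k\ge2$ and $n_1=\dots=n_k\ge2$. If $0<\alpha<1$ and $m\alpha>(1-\alpha)(t+1)$, then

$$\delta(x,s)=\left(1-\frac{\alpha s}{s+(1-\alpha)|x|^2}\right)x \tag{4.3}$$

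is equivariant, has bounded risk, and is admissible. If $0<-2a_1<t$ and $m+2a_1+2b=2$, the posterior mean under (2.5) is (4.3) with $\alpha=1+2a_1/t$.

Estimators of the form (4.3) appear in Maruyama and Strawderman (2005, 2021). Theorem 4 establishes their admissibility for the risk (2.2) in the presence of an unknown overall mean. Combining it with Section 3.1 gives the following.

**Corollary 1.** In a one-way layout with $n>k\ge4$, an admissible equivariant predictor with bounded risk exists if and only if the groups have equal sizes.

For an example, take six groups and flat priors on both variances. With two observations per group, the posterior mean is

$$\left(1-\frac{3s}{5s+2|x|^2}\right)x,$$

which is admissible by Theorem 4. If one group receives a third observation, the posterior mean is inadmissible by Theorem 1. If every group receives a third, it is inadmissible by Theorem 2.

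## 5. DISCUSSION

When all factors are uneven and $t\ge3$, equivariance, bounded risk and admissibility cannot be had together. Admissibility therefore cannot be used to select among the nondegenerate priors (2.4) in these models. One can instead use a proper prior on all parameters with finite Bayes risk, or compare only equivariant predictors.

As in Stein (1964), the improvements used here generally depend on a choice of origin for a fixed effect. They are obtained from a separation argument, which gives no numerical estimate of their size. We do not claim that they are large.

Some cases remain open. Models with $m=0$ are not covered. We have not characterized the admissible equivariant predictors when some factor is not uneven. For power priors in the balanced one-way layout, the range $m+2a_1+2b\le4$ is only partly settled.

## APPENDIX: THEOREM PROOFS

The letter $c$ denotes positive constants that may change from line to line. We write $\nabla$ for the gradient in $x$, and $\partial_0$, $\partial_s$ for derivatives in $x_0$, $s$. Homogeneity refers to the scaling $(x_0,x,s)\mapsto(\eta x_0,\eta x,\eta^2s)$.

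### A.1 Proof of Theorem 1

We first compactify the parameter space and then prove three lemmas.

Fix a unit vector $e_0$ in the column space of $X$, and put

$$x_0=e_0'y,\qquad \beta_0=e_0'X\beta,\qquad c_i=K'Z_iZ_i'e_0 .$$

Let $y_e\in\mathbb R^m$ be the residual vector in orthonormal coordinates, so that $s=|y_e|^2$. Up to a numerical constant, $(x_0,x,y_e)$ has density

$$f(x_0,x,s)=\sigma^{-N}|V|^{-1/2}e^{-Q/(2\sigma^2)}\,\phi(x_0-\beta_0-Cx;\ \sigma^2\Omega). \tag{A.1}$$

Here $\phi(\cdot\,;v)$ is the $N(0,v)$ density, $C=\sum_i\lambda_ic_i'B$, and $\Omega=\Omega(\lambda)\ge1$.

The row vector $C$ is bounded in $\lambda$. To see this, put $\tilde Z=K'Z$ and $D=\oplus_i\lambda_iI_{q_i}$, so that for positive $\lambda$

$$C=e_0'Z(\tilde Z'\tilde Z+D^{-1})^{-1}\tilde Z'.$$

Stewart (1989) proves that, for a fixed matrix $A$ of full column rank, $(A'WA)^{-1}A'W$ is bounded over positive diagonal $W$. Apply this with $A=(\tilde Z'\ \ I)'$ and $W=I\oplus D^{-1}$.

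The vector $x-\theta$ is $N(0,\sigma^2I)$ and is independent of $(\theta,x_0,y_e)$. Hence $\mathrm E(\theta\mid x_0,x,y_e)=x+\sigma^2\nabla\log f$. Also $\partial_sf=-f/(2\sigma^2)$. For any predictor $\delta(x,s)$ it follows that

$$\sigma^{-2}\{\mathrm E(\theta\mid x_0,x,y_e)-\delta\}f=\mathcal Tf,\qquad\text{where}\quad \mathcal T=\nabla-2(x-\delta)\partial_s. \tag{A.2}$$

Fix $\rho\in(0,1/2)$, and let $\omega(\beta_0,\Omega)=\int|x_0|^{-\rho}\phi(x_0-\beta_0;\Omega)\,dx_0$. Define the normalized kernels

$$k=\frac{e^{-Q/2}\,\phi(x_0-\beta_0-Cx;\Omega)}{\omega(\beta_0,\Omega)},\qquad k_\rho=\int|x_0|^{-\rho}k\,dx_0=e^{-Q/2}\,\frac{\omega(\beta_0+Cx,\Omega)}{\omega(\beta_0,\Omega)} .$$

Put $\zeta=|\beta_0|+\Omega^{1/2}\ge1$. Rescaling to $\Omega=1$ gives the following elementary estimates.

- The function $\omega$ lies between two positive multiples of $\zeta^{-\rho}$. The same is true with $2\rho$ in place of $\rho$.
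- We have $|\partial\omega/\partial\beta_0|\le c\,\zeta^{-\rho-1}$.
- The function $\phi(\beta_0;\Omega)$ and its first two derivatives in $\beta_0$ are at most $c/\zeta$ in absolute value.

Shifting $\beta_0$ by an amount $a$ changes $\zeta$ by a factor of at most $1+|a|$. Since $C$ is bounded, we obtain

$$|\partial^jk|\le\Delta\,\zeta^{\rho-1}\ \ (j\le2),\qquad|\partial^jk_\rho|\le\Delta\ \ (j\le1),\qquad\int|x_0|^{-2\rho}k\,dx_0\le\Delta. \tag{A.3}$$

Here $\partial^j$ is any derivative of order $j$ in $(x_0,x,s)$. The bound $\Delta$ is $e^{-s/2}$ times a polynomial in $|x|$, and also in $|x_0|$ in the first inequality. It does not depend on the parameters. The same estimates show that $k_\rho-e^{-Q/2}$ and its first derivatives tend to zero as $\zeta\to\infty$.

Let $\mathcal K$ be the closure of the set of all values of $(\lambda,C,(\beta_0,\Omega))$. We regard $\lambda$ as a point of $[0,\infty]^r$, and $(\beta_0,\Omega)$ as a point of the one-point compactification of $\mathbb R\times[1,\infty)$. Then $\mathcal K$ is compact. At points with $\zeta=\infty$, put $k=0$ and $k_\rho=e^{-Q/2}$. Both kernels, and the derivatives in (A.3), are now continuous on $\mathcal K$.

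For a probability measure $P$ on $\mathcal K$, define

$$\begin{aligned}H(x_0,x,s)&=\int_{\mathcal K}\int_0^\infty\eta^{N}\,k(\eta x_0,\eta x,\eta^2s)\,d\eta\,dP,\\ M_\rho(x,s)&=\int_{\mathcal K}\int_0^\infty\eta^{N+\rho-1}\,k_\rho(\eta x,\eta^2s)\,d\eta\,dP.\end{aligned} \tag{A.4}$$

By (A.3), these are finite for $s>0$ and can be differentiated under the integral, twice for $H$ and once for $M_\rho$. They are homogeneous of degrees $-(N+1)$ and $-(N+\rho)$. The function $M_\rho$ is positive, and $H$ is either positive everywhere or identically zero.

**Lemma 1.** Let $\delta$ be admissible and equivariant.

(a) There is a $\mu$ such that $\delta=\delta_{\mu,N+2}$. Equivalently, $\mathcal TM_0=0$ for $M_0=\int Q^{-N/2}d\mu$.

(b) For each $\rho\in(0,1/2)$, there is a $P$ such that $\mathcal TH=0$ and $\mathcal TM_\rho=0$.

(c) If $M(x,s)$ is positive, continuously differentiable and homogeneous of degree $-\gamma$, and if $\mathcal TM=0$, then $M$ is a multiple of $M_0^{\gamma/N}$.

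*Proof.* By equivariance, $\delta$ is a function of $(x,y_e)$. Its risk is finite somewhere, since otherwise $x$ would improve on it. The direction of $y_e$ is uniform and independent of $(x,s,\theta)$. Averaging over that direction and using strict convexity of the loss shows that $\delta$ depends only on $(x,s)$. Thus $\delta(x,s)=\sqrt s\,\delta(x/\sqrt s,1)$, and $\delta(\cdot,1)$ is locally square integrable.

We begin with (b). For continuous, compactly supported, $\mathbb R^t$-valued functions $\psi$ and $\chi$, put

$$h=\sqrt s\,\left\{\psi\left(\frac{x_0}{\sqrt s},\frac x{\sqrt s}\right)+\left|\frac{x_0}{\sqrt s}\right|^{-\rho}\chi\left(\frac x{\sqrt s}\right)\right\}.$$

Both $\delta$ and $h$ are scale equivariant, so risks need only be compared at $\sigma=1$.

We have $|h|\le c\,s^{(1+\rho)/2}|x_0|^{-\rho}$, and $h$ vanishes unless $|x|\le c\sqrt s$. The last bound in (A.3) therefore gives

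$$\mathrm E|h|^2\le c\,|V|^{-1/2}\omega(\beta_0,\Omega). \tag{A.5}$$

Next use (A.2), and integrate first along the scaling orbits. This gives

$$\mathrm E\,h'(\theta-\delta)=c\,|V|^{-1/2}\omega(\beta_0,\Omega)\,\Gamma, \tag{A.6}$$

where

$$\Gamma=\int\psi(x_0,x)'\,\mathcal TH(x_0,x,1)\,dx_0\,dx+\int\chi(x)'\,\mathcal TM_\rho(x,1)\,dx,$$

and $H$, $M_\rho$ are computed with $P$ a point mass at the parameter. The constants in (A.5) and (A.6) do not depend on the parameter. By (A.3) and dominated convergence, $\Gamma$ is a continuous function on $\mathcal K$.

Suppose that $\Gamma$ were positive on all of $\mathcal K$. It would then be bounded away from zero. By (A.5) and (A.6), for small $\varepsilon>0$ the predictor $\delta+\varepsilon h$ would have smaller risk than $\delta$ wherever the latter is finite. This contradicts admissibility.

So the linear space of all such functions $\Gamma$ misses the open convex cone of positive continuous functions on $\mathcal K$. By the Hahn–Banach and Riesz theorems, some probability measure $P$ satisfies $\int\Gamma\,dP=0$ for all $\psi$ and $\chi$. For this $P$, we have $\mathcal TH=0$ and $\mathcal TM_\rho=0$ almost everywhere.

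For (a), repeat the argument with $h=\sqrt s\,\chi(x/\sqrt s)$, the compact set $[0,\infty]^r$, the kernel $e^{-Q/2}$, and $\omega$ replaced by 1. Since $\int\eta^{N-1}e^{-\eta^2Q/2}d\eta=c\,Q^{-N/2}$, we get $\mathcal TM_0=0$ almost everywhere. This says that $\delta=\delta_{\mu,N+2}$. With this smooth version of $\delta$, all the identities hold everywhere.

For (c), Euler's identity and $\mathcal TM=0$ give

$$2\{s+x'(x-\delta)\}\,\partial_s\log M=-\gamma,\qquad\nabla\log M=2(x-\delta)\,\partial_s\log M .$$

By (a), $x'(x-\delta)\ge0$. So all first derivatives of $\log M$ agree with those of $(\gamma/N)\log M_0$. □

**Lemma 2.** An admissible equivariant predictor satisfies (4.2) for every $i$.

*Proof.* Fix $e_1,e_2\in U_i$, and define the first order operators

$$A_j=2(e_j'x)\partial_s-e_j'\nabla,\qquad D_j=e_j'G_i\nabla\qquad(j=1,2).$$

Multiply the gradient of $f$ in $(x_0,x)$ by the covariance matrix of $(x_0,x)$. The result is $-(x_0-\beta_0,x)f$. Taking its component along $(0,e_j)$, and using $e_j\in U_i$, gives

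$$A_jf=\lambda_i\{D_j+(c_i'e_j)\partial_0\}f .$$

The two operators in braces have constant coefficients, so they commute. We can therefore eliminate $\lambda_i$:

$$(\mathcal L+\partial_0\mathcal L_1)f=0,\qquad\mathcal L=D_2A_1-D_1A_2,\qquad\mathcal L_1=(c_i'e_2)A_1-(c_i'e_1)A_2. \tag{A.7}$$

This equation involves no parameters. It passes to limits and mixtures, and so holds for $H$. The same calculation without $x_0$ gives $\mathcal Le^{-\eta^2Q/2}=0$, and hence $\mathcal LM_0=0$.

Fix $\rho$ and take $P$ from Lemma 1. We claim that

$$\mathcal L(M_0^\gamma)=0\quad\text{for some }\gamma>1. \tag{A.8}$$

If $H\equiv0$, then $P$ is concentrated where $\zeta=\infty$, so $\mathcal LM_\rho=0$. Lemma 1(c) gives (A.8) with $\gamma=1+\rho/N$.

Suppose instead that $H>0$. Since $\mathcal TH=0$, the function $H$ is constant along any path $\tau\mapsto(x_0,\tau x,s(\tau))$ satisfying

$$\frac{ds}{d\tau}=-2x'\{\tau x-\delta(\tau x,s)\}.$$

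The right side lies in $[-2\tau|x|^2,0]$. So the path can be followed from any $s(1)>0$ back to $\tau=0$. Because $\delta$ is odd in $x$, the differential equation is the same for $x$ and $-x$. It follows that $H$ is even in $x$ for each $x_0$.

Now $\mathcal LH$ is even in $x$, while $\partial_0\mathcal L_1H$ is odd. By (A.7), both vanish. The function $H(0,x,s)$ is homogeneous of degree $-(N+1)$, so Lemma 1(c) gives (A.8) with $\gamma=1+1/N$.

Finally, the chain rule gives

$$\mathcal L(M_0^\gamma)=\gamma M_0^{\gamma-1}\mathcal LM_0+\gamma(\gamma-1)M_0^{\gamma-2}\{(D_2M_0)(A_1M_0)-(D_1M_0)(A_2M_0)\}.$$

Therefore

$$(D_2M_0)(A_1M_0)=(D_1M_0)(A_2M_0). \tag{A.9}$$

From $\mathcal TM_0=0$ we have $A_jM_0=2(e_j'\delta)\,\partial_sM_0$ and $D_jM_0=2e_j'G_i(x-\delta)\,\partial_sM_0$. As $\partial_sM_0<0$, equation (A.9) is (4.2). □

**Lemma 3.** If factor $i$ is uneven and $\delta_{\mu,\nu}$ satisfies (4.2), then $\lambda_i$ is constant $\mu$-almost surely.

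*Proof.* Write $G=G_i$ and $\bar B=\int B\,d\mu$. Take $e_1,e_2$ from (2.6), scaled so that $e_j'Ge_j=1$. They are linearly independent, by the Cauchy–Schwarz inequality. Put $g_1=1/|e_1|^2$ and $g_2=|Ge_2|^2$, so that $g_1>g_2>0$.

As $s\to\infty$, $\delta_{\mu,\nu}\to(I-\bar B)x$. Hence the $2\times2$ matrix of linear forms with rows

$$\big(\,e_j'(I-\bar B)x,\ \ e_j'G\bar Bx\,\big),\qquad j=1,2,$$

has determinant identically zero. By unique factorization of polynomials, either its rows or its columns are linearly dependent over $\mathbb R$.

Dependence of the rows would give a nonzero $e\in U_i$ with $\bar Be=e$ and $\bar BGe=0$. Then $e'Ge=e'\bar BGe=0$, which is impossible. So the columns are dependent. That is, there is a pair $(\alpha_0,\alpha_1)\ne(0,0)$ such that

$$\bar Bw_j=\alpha_0e_j,\qquad\text{where }w_j=\alpha_0e_j+\alpha_1Ge_j,\quad j=1,2. \tag{A.10}$$

Let $F_j(\lambda)=w_j'Bw_j-\alpha_0w_j'e_j$. This is continuous on $[0,\infty]^r$, and $\int F_j\,d\mu=0$ by (A.10).

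For finite $\lambda$, we have $w_j=\alpha_0Ve_j+(\alpha_1-\alpha_0\lambda_i)Ge_j$. Therefore

$$F_j(\lambda)=\alpha_0(\alpha_1-\alpha_0\lambda_i)+(\alpha_1-\alpha_0\lambda_i)^2\,e_j'GBGe_j .$$

The Cauchy–Schwarz inequality gives

$$e_1'GBGe_1\ge\frac1{e_1'Ve_1}=\frac{g_1}{1+\lambda_ig_1}.$$

On the other hand, $B\le(I+\lambda_iG)^{-1}$. Expanding $e_2$ in eigenvectors of $G$, and applying Jensen's inequality to the concave function $g\mapsto g/(1+\lambda_ig)$, gives

$$e_2'GBGe_2\le\frac{g_2}{1+\lambda_ig_2}.$$

Hence

$$F_1(\lambda)-F_2(\lambda)\ge\frac{(g_1-g_2)(\alpha_1-\alpha_0\lambda_i)^2}{(1+\lambda_ig_1)(1+\lambda_ig_2)} .$$

By continuity, this holds on all of $[0,\infty]^r$. The right side is nonnegative and vanishes for at most one value of $\lambda_i\in[0,\infty]$. The left side has integral zero, so $\lambda_i$ takes that value almost surely. □

We can now prove the theorem. Part 1 is Lemma 1(a), and part 2 follows from Lemmas 2 and 3. If every factor is uneven, these show that $\mu$ is a point mass, which is the first assertion of part 3.

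A fixed BLUP $(I-B_0)x$ has risk

$$\operatorname{tr}\{(I-B_0)^2\}+\sum_i\lambda_i\operatorname{tr}(B_0G_iB_0).$$

This is bounded in $\lambda$ only if $B_0=0$. The predictor is then $x$, which for $t\ge3$ is improved, conditionally on $u$, by the estimator of James and Stein (1961). This completes part 3.

For part 4, fix $\sigma=1$ and the given $\lambda$. The generalized least squares estimator $\hat\beta$ is normal, sufficient for $\beta$, and independent of $(x,y_e)$. Hence $\mathrm E(\theta\mid y)=\delta_\lambda+L(\hat\beta-\beta)$ for some matrix $L$. Up to an additive constant, the risk of $\delta_\lambda+h$ is the mean squared error of $L\hat\beta-h$ as an estimator of $L\beta$.

For $p\le2$, $\hat\beta$ is admissible (Stein 1956). So is $L\hat\beta$, by the argument in Section 2.1. Sufficiency and strict convexity then show that $\delta_\lambda+h$ can be as good as $\delta_\lambda$ for all $\beta$ only if $h=0$ almost everywhere. □

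### A.2 Proof of Theorem 2

We use the following observation here and in A.3. Suppose that $F$ and $\Psi$ are holomorphic on a domain, and that $F>0$ and $\Psi=F^\gamma$ on a real interval. Then $F\Psi'=\gamma F'\Psi$ throughout the domain. A zero of $F$ of order $j$ would make $j\gamma$ the order of a zero of $\Psi$. So *if $\gamma$ is irrational, $F$ has no zeros.*

Assume that (2.7) holds for $i=1$, and suppose that the posterior mean $\delta$ is admissible. Put

$$U=U_1,\qquad W=U^\perp,\qquad d=-2a_1,\qquad d'=-2\sum_{j\ge2}a_j .$$

Let $G^*$ be the compression of $G_1$ to $U$. Define

$$\kappa=\frac\nu2-1,\qquad w=\frac{m+2a_1+2b-2}2>1,\qquad\kappa^*=w+\frac{t_1}2,$$

and

$$M(x,s)=\int Q^{-\kappa}d\mu,\qquad M^*(x_U,s)=\int_0^\infty\frac{\lambda^{d/2-1}\,|I+\lambda G^*|^{-1/2}}{\{s+x_U'(I+\lambda G^*)^{-1}x_U\}^{\kappa^*}}\,d\lambda .$$

The function $M^*$ is finite because $0<d<t_1$. We also have $\mathcal TM=0$.

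*Step 1: Reduction to one factor.* We show that $\kappa>0$, and that there are points $\xi_n\in W$ and constants $b_n>0$ such that

$$b_nM(x+\xi_n,s)\longrightarrow M^*(x_U,s) \tag{A.11}$$

locally uniformly, together with first derivatives. If $r=1$, then $M$ is a multiple of $M^*$ and there is nothing to prove.

For $r\ge2$, let $\pi_W$ be the prior density on $W$ of $\sum_{j\ge2}K'Z_ju_j$. It is a mixture of centered normal densities, and it is homogeneous of degree $d'-\dim W$.

Finiteness of $\mu$ implies

$$\int\Big|I+\sum_{j\ge2}\lambda_jG_j\Big|^{-1/2}\prod_{j\ge2}\lambda_j^{-a_j-1}d\lambda_j<\infty .$$

This integral equals $\int e^{-|v|^2/2}\pi_W(v)\,dv$, so $\pi_W$ is locally integrable.

A centered normal distribution gives a ball its greatest probability when the ball is centered at zero (Anderson 1955). So the integrals of $\pi_W$ over unit balls are uniformly bounded. Its integral over the centered ball of radius $R$ is $cR^{d'}$, which forces $d'\le\dim W$. Thus

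$$\kappa=\kappa^*+(\dim W-d')/2>0 .$$

Up to a constant, $M$ is the integral of the density of $(x,y_e)$ against $\sigma^2$ times the prior on the variances. Integrate first over $\sigma_2^2,\dots,\sigma_r^2$, and condition on $x_U$. This gives

$$M(x,s)=c\,M^*(x_U,s)\;\mathrm E\,\pi_W(x_W-Y),$$

where $Y$ is a random vector in $W$ whose law depends only on $(x_U,s)$. For $\xi\in W$, homogeneity gives

$$R^{\dim W-d'}M(x+R\xi,s)=c\,M^*(x_U,s)\;\mathrm E\,\pi_W\!\left(\xi+\frac{x_W-Y}R\right).$$

As $R\to\infty$, the expectation tends to $\pi_W(\xi)$ locally in $L^1(d\xi)$. This follows from continuity of translation and the uniform bound on balls.

A diagonal argument now gives a sequence $R_n$, and a point $\xi$ with $0<\pi_W(\xi)<\infty$, for which (A.11) holds on a countable dense set with $\xi_n=R_n\xi$.

Write $S=s+|x|^2$. Each function on the left of (A.11) is a mixture of the exponentials

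$$\exp\{-(S-2x'\vartheta+|\vartheta|^2)/(2\sigma^2)\},$$

and so is convex in $(x,S)$ on the convex set $\{S>|x|^2\}$. If differentiable convex functions converge on a dense set to a differentiable function, then they and their gradients converge locally uniformly (Rockafellar 1970, Theorems 10.8 and 25.7). This proves (A.11).

*Step 2: The case in which $G^*$ is not a multiple of the identity.* By Lemma 2, (A.9) holds with $M$ in place of $M_0$. For $e_1,e_2\in U$, the operators $A_j$ and $D_j$ commute with translations along $W$. So (A.9) passes to $M^*$.

Thus the one-factor predictor generated by $M^*$ satisfies (4.2) with $G^*$ in place of $G_i$. Its mixing measure has a density, which contradicts Lemma 3.

*Step 3: Analytic continuation when $G^*=gI$.* Since $t_1\ge2$, there is a unit vector $e\in U$ with $c_1'e=0$. Put $S=s+\tau^2$ and $z=s/S$. The substitution $v=zg\lambda$ gives

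$$M^*(\tau e,s)=c\,S^{-\kappa^*}z^{-d/2-w}J(z),\qquad J(z)=\int_0^\infty(z+v)^w\,\frac{v^{d/2-1}}{(1+v)^{\kappa^*}}\,dv. \tag{A.12}$$

The function $J$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. We show that it has no zeros there.

Choose $\rho\in(0,1/2)$ so that $\gamma=(N+\rho)/(2\kappa)$ is irrational. By Lemma 1, $M_\rho=cM^\gamma$.

Let $a=\lambda_1(G_1e-ge)/(1+g\lambda_1)$. This vector lies in $W$ and is bounded in $\lambda_1$. At $\sigma=1$, the covariance matrix of $(x_0,x)$ maps $(0,e)$ to $(1+g\lambda_1)(0,e+a)$. Expanding the Gaussian exponent gives, for $v\in W$,

$$k_\rho(\tau e+v+\tau a,\,s)=\exp\left\{-\frac{\tau^2}{2(1+g\lambda_1)}\right\}k_\rho(v,s). \tag{A.13}$$

By continuity, this holds throughout $\mathcal K$. Define

$$E_{n,\ell}(\tau,s)=\int_{\substack{v\in W\\|v-\xi_n|\le\ell}}\int_{\mathcal K}\int_0^\infty\eta^{N+\rho-1}\exp\left\{-\frac{\eta^2\tau^2}{2(1+g\lambda_1)}\right\}k_\rho(\eta v,\eta^2s)\,d\eta\,dP\,dv .$$

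If $W=\{0\}$, omit the outer integral.

By (A.13), $E_{n,\ell}(\tau,s)$ lies between the integrals of $M_\rho(\tau e+v,s)$ over the balls $|v-\xi_n|\le\ell-c|\tau|$ and $|v-\xi_n|\le\ell+c|\tau|$. Multiply by $b_n^\gamma$ and divide by the volume of a ball of radius $\ell$. Now let $n\to\infty$, with $\ell\to\infty$ sufficiently slowly. By (A.11), the normalized functions converge pointwise to $c\,M^*(\tau e,s)^\gamma$.

Each of these functions has the form

$$\int\exp(-v_1s-v_2S)\,\Lambda(dv_1,dv_2)$$

for a positive measure $\Lambda$ on $[0,\infty)^2$. It is therefore holomorphic where $\operatorname{Re}s>0$ and $\operatorname{Re}S>0$. Its modulus there is at most its value when both arguments equal $\min(\operatorname{Re}s,\operatorname{Re}S)$.

Set $s=\sqrt z$ and $S=1/\sqrt z$. We obtain a locally bounded sequence of holomorphic functions on $\mathbb C\setminus(-\infty,0]$ that converges on $(0,1)$. By Vitali's theorem and (A.12), $J^\gamma$ extends holomorphically to that domain. Hence $J$ has no zeros in it.

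*Step 4: $J$ has a nonreal zero.* If $w$ is an odd integer, then $w\ge3$. In that case $J$ is a real polynomial of degree $w$ with positive derivative on $\mathbb R$, so it has a nonreal zero.

Otherwise, note that $J$ is continuous on the closed upper half-plane and positive on $[0,\infty)$. It also satisfies $J(z)\sim cz^w$ as $|z|\to\infty$ in that half-plane. On the negative axis,

$$J=I_1+e^{\mathrm i\pi w}I_2\qquad\text{with }I_1,I_2>0 .$$

So $J$ does not vanish there, and its argument, continued along the axis from zero, stays in $(-\pi,\pi)$.

If $J$ had no zero in the upper half-plane, it would have a continuous argument on the closed half-plane. Along a large semicircle, this argument would run from $0$ to nearly $\pi w>\pi$. That is impossible.

Step 4 contradicts Step 3, so $\delta$ is inadmissible. □

### A.3 Proof of Theorem 3

Since $v\le1/4$, we have $\kappa=\nu/2-1>0$. Suppose that $\delta_{\mu,\nu}$ is admissible, and choose $\rho$ so that $\gamma=(N+\rho)/(2\kappa)$ is irrational.

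Let $e$ attain the maximum that defines $v$, and put

$$A=1-e'Be\in[0,1],\qquad F(z)=\int(1-Az)^{-\kappa}\,d\mu .$$

Lemma 1 gives $M_\rho(\tau e,1-\tau^2)=c\,F(\tau^2)^\gamma$ for $-1<\tau<1$.

At an actual parameter value, $k_\rho(\eta\tau e,\eta^2(1-\tau^2))$ is a positive multiple, free of $\tau$, of

$$\mathr{E}\left\{|x_0|^{-\rho}\exp\left(\eta\tau\,e'\theta-|\theta|^2/2\right)\right\}.$$

This is an entire function of $\tau$, and its modulus is at most its value at $\operatorname{Re}\tau$. By Vitali's theorem, both properties persist on all of $\mathcal K$. Thus $F(\tau^2)^\gamma$ extends holomorphically to the strip $|\operatorname{Re}\tau|<1$. By the observation at the start of A.2, $F$ has no zeros in the unit disk.

So $\log F$ is holomorphic in the disk and vanishes at zero. Its coefficient of $z^2$ is

$$\frac\kappa2\left\{(\kappa+1)v+(\mathrm E_\mu A)^2\right\}\ge\frac{\kappa\nu v}4 .$$

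On $|z|=R<1$, we have $\operatorname{Re}\log F\le-\kappa\log(1-R)$. Carathéodory's inequality therefore bounds the same coefficient by $-2\kappa R^{-2}\log(1-R)$. At $R=0.7$ this is less than $5\kappa$. Hence $\nu v<20$, a contradiction. □

### A.4 Proof of Theorem 4

Equivariance is clear. The risk is bounded because $|x-\delta|\le c\sqrt s$.

For the last assertion, use (A.12) with $r=1$ and $w=0$. It shows that $M$ is a constant times $(s^{1-\alpha}S^\alpha)^{-t/2}$, where $S=s+|x|^2$ and $\alpha=1+2a_1/t$. Direct differentiation shows that (4.3) is the predictor for which

$$\mathcal T(s^{1-\alpha}S^\alpha)=0 .$$

We prove admissibility by the method of Blyth (1951). Put

$$\tau^2=\sigma^2(1+n_1\lambda),\qquad v_1=\sigma^{-2}-\tau^{-2},\qquad v_2=\tau^{-2}.$$

By balance, $x_0\sim N(\beta_0,\tau^2)$ is independent of $(x,y_e,\theta)$. The density of $(x,y_e)$ is proportional to

$$f_0=\sigma^{-m}\tau^{-t}\exp\{-(v_1s+v_2S)/2\}.$$

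Take the prior

$$\Lambda(dv_1,dv_2)=\sigma^m\tau^t\;\mathbf 1\{1\le v_1^{1-\alpha}v_2^\alpha\le2\}\;\frac{dv_1\,dv_2}{v_1v_2}.$$

Rescaling $v_1$ and $v_2$ shows that $\int f_0\,d\Lambda$ is a function of $s^{1-\alpha}S^\alpha$ alone. It is therefore annihilated by $\mathcal T$.

Under $\Lambda$, the density of $\log\tau$ is $O(\tau^{m+t})$ as $\tau\to0$, and $O(\tau^{\,t-m\alpha/(1-\alpha)})$ as $\tau\to\infty$. The hypothesis on $\alpha$ thus gives

$$\int(1+\tau)\,d\Lambda<\infty. \tag{A.14}$$

Suppose that the risk of $\delta+h$ nowhere exceeds that of $\delta$. Then, at every parameter value,

$$\mathrm E|h|^2\le2\,\mathrm E\,h'(\theta-\delta),\qquad\text{and hence}\qquad\mathrm E|h|^2\le c\,\sigma^2. \tag{A.15}$$

Let $\mathrm E_R$ denote expectation when $x_0$ is replaced by an independent $N(0,R^2)$ variable.

If $\tau\le R$, this amounts to averaging over $\beta_0\sim N(0,R^2-\tau^2)$. So (A.15) also holds for $\mathrm E_R$.

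If $\tau>R$, the $N(0,R^2)$ density is at most $\tau/R$ times the $N(0,\tau^2)$ density. The Cauchy–Schwarz inequality then gives

$$\mathrm E_R|h'(\theta-\delta)|\le c\,\sigma^2(\tau/R)^{1/2}\le c\,\sigma^2\tau/R .$$

These bounds justify Fubini's theorem, and (A.2) applied to $f_0$ gives

$$\int\sigma^{-2}\,\mathrm E_R\,h'(\theta-\delta)\,d\Lambda=0 .$$

Consequently,

$$R\int_{\tau\le R}\sigma^{-2}\,\mathrm E_R|h|^2\,d\Lambda\ \le\ -2R\int_{\tau>R}\sigma^{-2}\,\mathrm E_R\,h'(\theta-\delta)\,d\Lambda\ \le\ c\int_{\tau>R}\tau\,d\Lambda .$$

By (A.14), the right side tends to zero as $R\to\infty$. The left side is nondecreasing in $R$, because $R\,\phi(x_0;R^2)$ is. So the left side is zero for every $R$, and $h=0$ almost everywhere. □
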